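# Inverting a Steady-State by Counting Disagreements

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar, Tomkins, Vassilvitskii, and Vee asked when the nodes of a graph can be scored so that a walk favoring high scores preserves a given distribution. Their main theorem says that, under a necessary consistency condition, one can compute in polynomial time scores that meet every node's target within a factor of $1\pm\epsilon$. We give a short elementary proof. The algorithm repeatedly multiplies by $1+\epsilon$ the score of every node that is below its target. The analysis consists of two inequalities and a pigeonhole count. It yields the upper and lower guarantees together, within the original bound on the number of iterations, and needs no rounding analysis.

## 1. INTRODUCTION

A Markov chain is usually specified by its transitions, and its steady state is derived from them. Data often arrive the other way around. An online bookshop may publish how often each title is viewed, and which titles are suggested next to it, without revealing which suggestions are followed. Kumar, Tomkins, Vassilvitskii, and Vee [6] proposed to explain such data by giving each item a score and letting users choose among the suggestions in proportion to their weighted scores. This leads to the question:

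*Can we efficiently find scores that reproduce the popularity of every item?*

Their main theorem [6, Theorem 5] says that we can, to any accuracy $\epsilon$, whenever some flow of users along the edges accounts for the data. Together with its iteration bound [6, Theorem 10], it has three features that a new proof must keep.

1. The graph and its positive edge weights are arbitrary, and exact scores need not exist.
2. Every node meets its target within a *relative* error of $\epsilon$, from above and from below.
3. The number of iterations is polynomial in the number of nodes and in $1/\epsilon$, but only *logarithmic* in the range of the weights and in the inverse of the smallest target.

The difficulty lies in having the last two at once. In the bookshop, a one percent error on a bestseller may exceed the entire traffic of an obscure title. An argument that tracks the total error must drive it extremely low before it says anything about that title.

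Our proof tracks a single node instead. In each round we raise, by the same factor, the score of every node that is below its target. A node that is still far from its target must have been raised in all rounds or in none. The score of any other node then records how often the two have been treated differently. We show that every round increases one of these counts that is still small, and this cannot go on for long.

## 2. RELATED WORK

The proof in [6] uses two tolerances and solves a nonlinear equation for each update. Four lemmas show that the updates exist, that the scores stay bounded, that each update makes progress, and that the bound can be made explicit. Our Lemma 5 is the estimate at the center of their Lemma 7, and we reprove it. Their stopping rule certifies only the lower guarantee. For example, let one source feed two items with weights $1,3$ and targets $1-\epsilon/2,\ \epsilon/2$. Their algorithm stops at once, with the second item receiving $3/(1+\epsilon)$ times its target. Running it with tolerance $\epsilon b_{\min}$, where $b_{\min}$ is the smallest target, repairs this but costs a factor $1/b_{\min}$ in their iteration bound.

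The problem is an instance of matrix scaling; see Qu, Galichon, Gao, and Ugander [13], and see Maystre and Grossglauser [11] for the likelihood view. The existence of approximate scalings is classical [14]. The shortest algorithmic argument we know is the analysis of Sinkhorn's iteration through relative entropy and Pinsker's inequality, by Altschuler, Weed, and Rigollet [2] and by Chakrabarty and Khanna [3]. It reaches total error $\delta$ in about $\delta^{-2}$ iterations, and Wang [15, 16] recently improved the dependence on $\delta$ to $\delta^{-1}$. To deduce the second feature above one takes $\delta=\epsilon b_{\min}$. The resulting bounds can be exponential in the input length, so they do not give the theorem.

High-precision scaling algorithms do give the theorem, with the better dependence $\log(1/\epsilon)$, which we do not claim. Some use the ellipsoid method or second-order optimization [4, 12]. The most elementary is that of Linial, Samorodnitsky, and Wigderson [10], sharpened by Dadush and Ramachandran [5]. It selects a set at the largest gap in the sorted errors, computes a step size, and proves a geometric decrease of the squared error. It also needs floating-point arithmetic or a regularization step to keep the numbers short. Our proof needs no step-size computation, no decrease estimate, and no control of rounding.

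The closest algorithm to ours is the proportional allocation rule of Agrawal, Zadimoghaddam, and Mirrokni [1]. It multiplies or divides a score by $1+\epsilon$ when the node is outside a band around its capacity. The fixed multiplicative step and the grouping of nodes by score level come from their work, and our Lemma 4 is a version of their Lemma 1 (see also [7, Lemma 7]). Their guarantee concerns the total size of a fractional matching. Similar weights were later used to bound the maximum load in scheduling [8, 9].

We remove the band from the update rule, so that the update records exactly the sign of a node's error. This permits the count of disagreements in Section 4.4, which to our knowledge is new.

## 3. PRELIMINARIES

Let $G=(L,R,E)$ be a bipartite graph with edges directed from $L$ to $R$ and weights $w_{ij}>0$. Write $n=|R|$ and $W=\max w_{ij}/\min w_{ij}$. Let $\Gamma_{\rm in}$ and $\Gamma_{\rm out}$ denote in- and out-neighborhoods. For a vector $v$ and a set $S$, write $v(S)=\sum_{j\in S}v_j$.

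Let $p$ be a distribution on $L\cup R$, positive at every node as in [6]. Let $a=p_L$ and $b=p_R$ be its conditional distributions on the two sides, and let $b_{\min}=\min_j b_j$. Given scores $s:R\to\mathbb R^{>0}$, the walk moves from $i$ to an out-neighbor $j$ with probability proportional to $w_{ij}s_j$. One step from $a$ therefore places at $j$ the mass

$$
q_j(s)=\sum_{i\in\Gamma_{\rm in}(j)} a_i\,\frac{w_{ij}s_j}{\sum_{k\in\Gamma_{\rm out}(i)}w_{ik}s_k}. \tag{1}
$$

In the notation of [6], $q(s)=p_L\cdot T'_{G,s}$.

**PROBLEM 1 (BIPARTITE INVERSION).** *Given $G$ and $p$, find scores $s$ with $q(s)=b$.*

## 4. FEASIBILITY AND SOLVABILITY

A small example shows why we must settle for approximate solutions. Take $L=\{1,2\}$, $R=\{3,4\}$, edges $(1,3),(1,4),(2,4)$, and uniform $p$. The edges $(1,3)$ and $(2,4)$ can carry $a$ to $b$. Yet any positive scores send some mass along $(1,4)$, so $q_3<b_3$.

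### 4.1 Reduction to the bipartite case

Given a weighted directed graph on $V$ and a desired steady state $\pi$, let $L$ and $R$ be copies of $V$. Direct each edge from the left copy of its tail to the right copy of its head, and set $a=b=\pi$. Then $q(s)=b$ says exactly that $\pi$ is stationary for the walk with scores $s$. This is the reduction of [6], without its return edges, which play no part in (1).

### 4.2 Algorithm for bipartite graphs

**DEFINITION 2 (CONSISTENCY [6]).** *The distribution $p$ is consistent with $G$ if $p(L)=p(R)=1/2$ and the edges can be given values $\alpha_{ij}\ge0$ whose sum at each node $v$ is $p_v$.*

Assume consistency from now on. Every edge entering a set $S\subseteq R$ leaves $\Gamma_{\rm in}(S)$, so summing the $\alpha_{ij}$ gives

$$
b(S)\le a(\Gamma_{\rm in}(S)). \tag{2}
$$

Also, every node of $L$ has an out-neighbor, so $q(R)=1$. The *errors* $e_j=q_j-b_j$ therefore sum to zero.

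The following is the main theorem of [6], together with its iteration bound. It suffices to treat $\epsilon\le1/2$, since a solution for one tolerance serves for all larger ones.

**THEOREM 3.** *Let $p$ be consistent with $G$ and let $0<\epsilon\le 1/2$. Then there are scores $s$ with*

$$
(1-\epsilon)\,b_j\le q_j(s)\le(1+\epsilon)\,b_j\qquad\text{for all } j\in R.
$$

*Algorithm 1 finds them in*

$$
O\!\left(\frac{n^2}{\epsilon}\log\frac{nW}{\epsilon\, b_{\min}}\right)
$$

*rounds of $O(|E|)$ arithmetic operations each. On rational input, its bit complexity is polynomial in the input length and $1/\epsilon$.*

Call a node $j\in R$ *short* if $e_j<0$, and *bad* if $|e_j|>\epsilon b_j$.

**Algorithm 1** Raising the short nodes

```
1: set every score to 1
2: while some node is bad do
3:     multiply the scores of all short nodes by 1 + ε, simultaneously
4: return the scores
```

A *round* is one execution of line 3. Note that a short node is raised whether or not it is bad.

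### 4.3 Algorithm analysis

We first observe that a round never creates a bad node.

**LEMMA 4.** *A node that is bad after a round was bad before it, with an error of the same sign.*

PROOF. Let $q_j$ and $q'_j$ be the mass at $j$ before and after the round. The round multiplies each denominator in (1) by a factor between $1$ and $1+\epsilon$.

If $j$ was short, its numerators are multiplied by $1+\epsilon$, so

$$q_j\le q_j'\le(1+\epsilon)q_j<(1+\epsilon)b_j.$$

Thus $j$ can end up bad only if $q'_j<(1-\epsilon)b_j$, and then $q_j<(1-\epsilon)b_j$ too.

If $j$ was not short, its numerators are unchanged, so

$$q_j\ge q_j'\ge q_j/(1+\epsilon)\ge(1-\epsilon)b_j.$$

Thus $j$ can end up bad only if $q'_j>(1+\epsilon)b_j$, and then $q_j>(1+\epsilon)b_j$ too. $\square$

Next, a set whose scores are far above the rest cannot lack much mass. Let $K=nW/(\epsilon b_{\min})$.

**LEMMA 5.** *If every score in $H\subseteq R$ is at least $K$ times every score outside $H$, then $e(H)\ge-\epsilon b_{\min}$ and $e(R\setminus H)\le\epsilon b_{\min}$.*

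PROOF. A node of $L$ with a neighbor in $H$ sends at most a fraction $W/K$ of its mass to each node outside $H$, hence at most a fraction $nW/K=\epsilon b_{\min}$ to all of them together. By (2),

$$q(H)\ge a(\Gamma_{\rm in}(H))-\epsilon b_{\min}\ge b(H)-\epsilon b_{\min}.$$

The second inequality of the lemma follows because the errors sum to zero. $\square$

### 4.4 Rate of convergence

PROOF OF THEOREM 3. If the algorithm stops, no node is bad and the output is as required. Let $g=\lceil\log_{1+\epsilon}K\rceil$. We show that there are fewer than $n^2g$ rounds, which is the stated bound.

Suppose round $t$ takes place, and fix a node $j$ that is bad at its start. By Lemma 4, $j$ is bad at the start of each of the rounds $1,\dots,t$, and it is either *always short* or *never short* in these rounds.

Say that a node $k$ *disagrees* in a round if exactly one of $j$ and $k$ is raised, and let $d_k$ count the disagreements of $k$ so far. Then

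$$
s_k=s_j(1+\epsilon)^{-d_k}\ \text{ if $j$ is always short},\qquad
s_k=s_j(1+\epsilon)^{d_k}\ \text{ if $j$ is never short}. \tag{3}
$$

We claim that *in each of the $t$ rounds, some node that starts the round with $d_k<ng$ disagrees.*

At the start of the round, the $n-1$ counters $d_k$ with $k\ne j$ miss at least one of the $n$ intervals $[rg,(r+1)g)$, $r=1,\dots,n$. Fix such an $r$ and let $C=\{k: d_k<rg\}$. This set contains $j$, and every counter outside it exceeds every counter inside it by more than $g$. Suppose that no node of $C$ disagrees.

- If $j$ is always short, then all of $C$ is short, so $e(C)\le e_j<-\epsilon b_{\min}$. But by (3), Lemma 5 applies with $H=C$ and gives $e(C)\ge-\epsilon b_{\min}$.
- If $j$ is never short, then none of $C$ is short, so $e(C)\ge e_j>\epsilon b_{\min}$. But by (3), Lemma 5 applies with $H=R\setminus C$ and gives $e(C)\le\epsilon b_{\min}$.

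This proves the claim. Each of the $n-1$ nodes $k\neq j$ can disagree at most $ng$ times while $d_k<ng$. Hence $t\le(n-1)ng<n^2g$.

Finally, every score is $(1+\epsilon)^x$ for an integer $0\le x<n^2g$. On rational input its length is therefore polynomial in the input length and $1/\epsilon$. Each round evaluates (1) afresh from these scores, exactly, with $O(|E|)$ operations on rationals of polynomial length. $\square$

This completes the proof of the main theorem. The next two subsections treat the companion statements of [6] and are not needed for it.

### 4.5 Uniqueness

Uniqueness [6, Theorem 11] requires the bipartite graph to be connected, since each component can be rescaled separately. Strong connectivity of the original directed graph is not enough, as a directed cycle shows. With the connectivity hypothesis, the standard extremal-ratio argument applies.

**THEOREM 6.** *If $G$ is connected as an undirected graph and $q(s)=q(s')$, then $s'$ is a multiple of $s$.*

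PROOF. Rescale $s'$ so that $s'\le s$ and the set $S=\{j:s'_j=s_j\}$ is nonempty. For $j\in S$, each term of $q_j(s')$ in (1) has the same numerator as the corresponding term of $q_j(s)$, and a denominator that is no larger. The sums are equal, so the denominators are equal. Hence $\Gamma_{\rm out}(i)\subseteq S$ for every $i\in\Gamma_{\rm in}(S)$, and connectivity gives $S=R$. $\square$

### 4.6 Generalizations

Kumar et al. state without proof that feasibility persists when $w_{ij}s_j$ is replaced by a more general function $f(w_{ij},s_j)$ [6, Theorem 12]. By the example at the start of this section, feasibility must again be understood approximately. We prove this by combining their boundedness idea with the familiar device of taking a maximal subsolution.

**THEOREM 7.** *Let $p$ be consistent with $G$, and let each $f(w_{ij},\cdot)$ be positive, continuous, increasing, and unbounded. Define $q$ by (1), with each product $w_{ik}s_k$ replaced by $f(w_{ik},s_k)$. Then for every $\epsilon>0$ there are scores with $|q_j(s)-b_j|\le\epsilon b_j$ for all $j$.*

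PROOF. Let $\eta=\epsilon b_{\min}/n$, and let $X$ be the set of $s\in[1,\infty)^R$ such that each $j$ has $s_j=1$ or $e_j(s)\le-\eta$. This set is closed and contains the all-ones vector.

It is also bounded. Otherwise it contains a sequence along which the coordinates in some nonempty set $H$ tend to infinity and the rest stay bounded. Along this sequence $q(H)\to a(\Gamma_{\rm in}(H))\ge b(H)$, whereas membership in $X$ eventually forces $e(H)\le-\eta$.

Choose $s\in X$ with the largest sum of coordinates. If some $e_j(s)<-\eta$, a small increase of $s_j$ preserves this inequality and increases no other error. The new point lies in $X$, contradicting the choice of $s$. So all errors are at least $-\eta$. Since they sum to zero, all are at most $n\eta=\epsilon b_{\min}$. $\square$

## 5. CONCLUSIONS

Steady-state inversion can be carried out by raising every short node by a fixed factor. A node that remains bad has been treated in the same way in every round, and consistency forces some node of nearby score to be treated differently each time. Counting these disagreements proves existence, both accuracy guarantees, and the polynomial running time at once.

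We have not tried to optimize the count. It would be interesting to know whether Algorithm 1 ever needs a number of rounds that grows quadratically with $n$.
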